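# The Variance of Doubly Robust Estimators: A Short Proof by Exchanging Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators are a standard tool for measuring treatment effects in natural experiments. Witter and Musco showed that, with split training and known propensity scores, these estimators are unbiased and have an explicit finite-sample variance. Their proof takes several pages of expansion and cancellation. We prove the full theorem in four displayed equations. Following Wu and Gagnon-Bartsch, we write the error of each observation as a weight times a residual. We then observe that exchanging the weights of two observations turns the product of their errors into a product of conditionally independent factors. The covariance, which is the hard part of the formula, follows in one line.

## 1 Introduction

This note concerns *treatment effect estimation* when individuals receive treatment independently, with probabilities that the analyst does not control. A doubly robust estimator weights the observed outcomes by their inverse probabilities and reduces the resulting noise with learned predictions. To avoid bias, the data is split in two, and each part is adjusted with functions trained on the other.

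The difficulty in analyzing such an estimator is that every observation is used twice. The treatment of observation $i$ influences the prediction for $j$, and the treatment of $j$ influences the prediction for $i$. Their errors are therefore correlated through an arbitrary learning algorithm. Witter and Musco [WM24] computed this covariance exactly. We show how to read it off with almost no calculation.

### 1.1 Treatment Effect Estimation

Observation $i\in[n]=\{1,\dots,n\}$ has fixed covariates $\mathbf x_i\in\mathbb R^d$, a fixed treatment outcome $y_i^{(1)}$, and a fixed control outcome $y_i^{(0)}$. The assignments $z_1,\dots,z_n\in\{0,1\}$ are independent, with propensity scores $p_i=\Pr(z_i=1)\in(0,1)$. Only $y_i^{(z_i)}$ is revealed. The target is

$$
\tau=\frac1n\sum_{i=1}^n\tau_i,\qquad \tau_i=y_i^{(1)}-y_i^{(0)}.
$$

We write $\mathbf z^{(j\to b)}$ for the result of replacing the $j$th entry of $\mathbf z$ by $b$. For a function $g$ of the assignment, we set

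$$
\Delta_j g=g(\mathbf z^{(j\to1)})-g(\mathbf z^{(j\to0)}).
$$

### 1.2 Related Work

Inverse probability weighting is due to Horvitz and Thompson [HT52]. Aronow and Middleton [AM13] showed that it stays unbiased under adjustments that are independent of an observation's own assignment. The variance formula we prove is Theorem 1 of [WM24]. Abadie et al. [AGJJ25] give an exact variance for the particular case of leave-one-out ridge regression.

The closest earlier analysis is that of the leave-one-out estimator of Wu and Gagnon-Bartsch [WG18], which is also presented in [GSW+23]. The signed weights $u_i$, the centers $m_i$, and the identity $u_i(y_i^{(z_i)}-m_i)=\tau_i$ in our proof are all taken from their work. They obtain unbiasedness and the first variance term. They then reduce the second term to another covariance, which they treat separately.

The formula is also an instance of the Skorohod isometry for Bernoulli processes [Pri08], and our Equation (3) is the integration by parts formula of that theory. We do not use the isometry. Appendix B compares these arguments with ours.

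### 1.3 Our Contributions

The theorem is known, and what we add is its proof.

1. We compute the covariance between two observations by a single regrouping of factors. There is no enumeration of joint assignments, and there are no extra terms to cancel.
2. We obtain a self-contained proof of the whole theorem, for arbitrary propensity scores, training weights, and learners. The mean and both variance terms come from the same identity about one coin flip.

## 2 Doubly Robust Analysis

We study the following estimator from [WM24].

> **Algorithm 1: Doubly robust estimation with split training**
>
> **Input:** covariates, assignments, observed outcomes, propensity scores, and fixed training weights $w_i^{(0)},w_i^{(1)}$.
>
> 1. Draw a partition $S_1,S_2$ of $[n]$, independently of $\mathbf z$.
> 2. For $k\in\{1,2\}$ and $b\in\{0,1\}$, fit $\hat f^{(b)}_{\mathbf z,k}$ using the loss $\sum_{i\in S_k:\,z_i=b}w_i^{(b)}\big(y_i^{(b)}-f(\mathbf x_i)\big)^2$.
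> 3. For each $i$, let $S(i)$ be the index of the part that does not contain $i$, and set
> $$\hat y_i=\hat y_i(\mathbf z)=(1-p_i)\hat f^{(1)}_{\mathbf z,S(i)}(\mathbf x_i)+p_i\hat f^{(0)}_{\mathbf z,S(i)}(\mathbf x_i).$$
> 4. Return
> $$\hat\tau(\mathbf z)=\frac1n\sum_{i=1}^n\left(\frac{y_i^{(1)}-\hat y_i}{p_i}\mathbf 1_{z_i=1}-\frac{y_i^{(0)}-\hat y_i}{1-p_i}\mathbf 1_{z_i=0}\right).\tag{1}$$

The learner in step 2 may be any fixed rule that assigns a function to each training set, including the empty one. We use only one property of the algorithm: **once the partition is fixed, $\hat y_i$ does not depend on $z_i$.** Throughout, $\mathbb E$ and $\operatorname{Var}$ are taken over $\mathbf z,S_1,S_2$.

**Theorem 1** ([WM24]). *If Algorithm 1 is run with the true propensity scores, then $\mathbb E[\hat\tau(\mathbf z)-\tau]=0$ and*

$$
\begin{aligned}
\operatorname{Var}[\hat\tau(\mathbf z)-\tau]
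={}&\frac1{n^2}\sum_{i=1}^n\mathbb E\left[\left(\big(y_i^{(1)}-\hat f^{(1)}_{\mathbf z,S(i)}(\mathbf x_i)\big)\sqrt{\frac{1-p_i}{p_i}}+\big(y_i^{(0)}-\hat f^{(0)}_{\mathbf z,S(i)}(\mathbf x_i)\big)\sqrt{\frac{p_i}{1-p_i}}\right)^2\right]\\
&+\frac1{n^2}\sum_{i\ne j}\mathbb E\Big[\big(\hat y_i(\mathbf z^{(j\to1)})-\hat y_i(\mathbf z^{(j\to0)})\big)\big(\hat y_j(\mathbf z^{(i\to1)})-\hat y_j(\mathbf z^{(i\to0)})\big)\Big].
\end{aligned}
$$

Appendix A contains the complete proof. Here we explain where each term comes from.

**Centering.** The error of observation $i$ factors as $u_ir_i$. The weight $u_i$ has mean zero and depends only on $z_i$, while the residual $r_i$ depends only on the other assignments. This gives unbiasedness and the first term.

**Exchanging Weights.** Fix every assignment except $z_i$ and $z_j$. The errors $u_ir_i$ and $u_jr_j$ can each depend on both remaining coins. But their product is also $(u_jr_i)(u_ir_j)$, and now each factor depends on a different coin. Moreover, $u_jr_i$ is the Horvitz–Thompson estimate of the effect of treating $j$ on the residual of $i$. The second term is thus the expected product of two treatment effects: that of $j$ on the prediction for $i$, and that of $i$ on the prediction for $j$.

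## 3 Limitations and Conclusion

Like the original theorem, our argument needs exact propensity scores and independent assignments. It does not cover estimators trained without a split, since their predictions depend on an observation's own assignment.

Nothing else about the training matters. The same proof applies to any number of folds and to leave-one-out training. It also applies to a randomized learner with $\mathbb E[\hat y_i^2]<\infty$, by fixing its independent random seed along with the partition. In each case, the exact variance follows from the unbiasedness of inverse probability weighting for a single coin.

## A Split Training Variance

*Proof of Theorem 1.* Fix the partition, and let $\mathbb E_i$ denote the average over $z_i$ with the other assignments held fixed. Let $u_i=1/p_i$ if $z_i=1$ and $u_i=-1/(1-p_i)$ if $z_i=0$. Put $m_i=(1-p_i)y_i^{(1)}+p_iy_i^{(0)}$ and $r_i=m_i-\hat y_i$. Then $r_i$ does not depend on $z_i$.

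Since $y_i^{(1)}-m_i=p_i\tau_i$ and $y_i^{(0)}-m_i=-(1-p_i)\tau_i$, we always have $u_i(y_i^{(z_i)}-m_i)=\tau_i$. The $i$th summand of (1) is therefore $u_i(y_i^{(z_i)}-\hat y_i)=\tau_i+u_ir_i$, and

$$
\hat\tau(\mathbf z)-\tau=\frac1n\sum_{i=1}^n u_ir_i.\tag{2}
$$

The weight $u_i$ cancels the probability of each value of $z_i$ and leaves only a sign. So every function $g$ of $\mathbf z$ satisfies

$$
\mathbb E_i[u_ig]=g(\mathbf z^{(i\to1)})-g(\mathbf z^{(i\to0)})=\Delta_ig.\tag{3}
$$

Taking $g=r_i$ and $g=u_ir_i^2$ gives

$$
\mathbb E_i[u_ir_i]=0,\qquad
\mathbb E_i[(u_ir_i)^2]=\frac{r_i^2}{p_i}+\frac{r_i^2}{1-p_i}=\frac{r_i^2}{p_i(1-p_i)}.\tag{4}
$$

Now let $i\ne j$ and fix all assignments except $z_i$ and $z_j$. Then $u_jr_i$ is a function of $z_j$ alone and $u_ir_j$ is a function of $z_i$ alone, so the two are independent. By (3), and because $m_i$ and $m_j$ are constants,

$$
\mathbb E_i\mathbb E_j[(u_ir_i)(u_jr_j)]=\mathbb E_j[u_jr_i]\;\mathbb E_i[u_ir_j]=(-\Delta_j\hat y_i)(-\Delta_i\hat y_j).\tag{5}
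$$

Finally, average (4) and (5) over the remaining assignments and the partition. By (4), the sum in (2) has mean zero, so its variance is $n^{-2}\sum_{i,j}\mathbb E[(u_ir_i)(u_jr_j)]$. By (5), the terms with $i\neq j$ form the second sum in the theorem. By (4), the terms with $i=j$ form the first sum, since by definition $r_i=(1-p_i)\big(y_i^{(1)}-\hat f^{(1)}_{\mathbf z,S(i)}(\mathbf x_i)\big)+p_i\big(y_i^{(0)}-\hat f^{(0)}_{\mathbf z,S(i)}(\mathbf x_i)\big)$. ∎

## B Extended Related Work

This appendix records which steps of the earlier arguments our proof removes. None of it is needed for the proof.

**Direct Expansion.** For the diagonal terms, [WM24] expands two squares, collects the coefficients of six monomials, and factors the result. For the off-diagonal terms, it expands a product into four pieces, sums each over the four values of $(z_i,z_j)$, and cancels the outcomes against copies of $\tau_i\tau_j$. Equations (4) and (5) replace these two calculations.

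**Leave-One-Out Analysis.** Wu and Gagnon-Bartsch use the centering identity to motivate their estimator [WG18, Equation 14], and they compute the diagonal terms by the law of total variance (Equation 26). The conditional form of that result, which is the second half of our (4), also appears in [GSW+23, Equation 7].

Our saving over this line of work lies in the covariance. They split it into four covariances and show that three vanish, which leaves $\operatorname{Cov}(u_i\hat y_i,u_j\hat y_j)$ [WG18, Equations 27–29]. Their Appendix C then constructs an unbiased estimator of this quantity. As we recall it, that construction sums over the four joint assignments and arrives at products of differences of predictions, so it anticipates the form of the second term. In our proof, centering first means that the three extra covariances never arise, and exchanging the weights evaluates the remaining one immediately.

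**Skorohod Isometry.** Set $\sigma_i=\sqrt{p_i(1-p_i)}$, $v_i=r_i/\sigma_i$, and $D_i=\sigma_i\Delta_i$. Then $\sum_iu_ir_i$ is the discrete divergence $\delta(v)$ of [Pri08, Section 9], and Theorem 1 becomes

$$
\mathbb E[\delta(v)^2]=\sum_i\mathbb E[v_i^2]+\sum_{i\ne j}\mathbb E[D_jv_i\,D_iv_j].
$$

Privault develops the divergence through chaos expansions. The other standard route to such isometries, familiar from the Gaussian case [Nua06, Section 1.3], integrates by parts, commutes the derivative with the divergence, and integrates by parts again. Our two uses of (3) in (5) correspond to those two integrations by parts. Because they act on independent factors, we need neither a commutation relation nor a chaos expansion.
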